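# Tension Is the Exact Cost of Honest-but-Curious Sampling from Long String OTs and a Wideband Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhakaran and Prabhakaran attached to every pair of random variables a three-dimensional region, now called its region of tension. They related it to the Gray–Wyner region and used it to bound the rate of secure two-party sampling. We show that every point of this region is attained by a protocol. For honest-but-curious parties, statistical security and any finite target, the region is exactly the set of rates at which three resources suffice: string oblivious transfers (OTs) in one direction, string OTs in the other direction, and inner-product correlations. The lengths of the strings and vectors are not charged, and need only be polynomial in the number of samples.

A noisy channel with a free input can replace the third resource, at its Shannon capacity per unit cost when that is finite and positive. This determines the least energy needed to securely sample any finite pair over a wideband Gaussian channel with free discussion. For each positive direction in the region, we also give one sequence of fixed finite set-ups along which the tension bound is asymptotically tight for every non-trivial target with rational probabilities.

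## I. Introduction

Suppose Alice and Bob are to output $U$ and $V$ with a prescribed joint distribution, and neither may learn more about the other's output than their own output implies. For most distributions this requires a *set-up*, that is, correlated randomness handed out in advance. The basic quantitative question is how much set-up is needed.

Prabhakaran and Prabhakaran [1], [2] approached this question through the triples
$$\big(I(V;Q|U),\ I(U;Q|V),\ I(U;V|Q)\big),$$
where $Q$ is an auxiliary random variable. The region above these triples can only expand during a secure protocol. Its three intercepts are the monotones of Wolf and Wullschleger [3]. In [1] the region was shown to be the increasing hull of an affine image of the Gray–Wyner region, and it was used to find the exact rate of one conversion between OTs.

In cryptography the region has served as an outer bound. To our knowledge, matching protocols were known only in special cases, such as that conversion and OT from erasures [5]. General constructions such as [6] achieve a constant rate without identifying the best constant. See [4] for related lower bounds.

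The first part of this paper shows that the whole region is achievable, for every finite target. Each coordinate counts one resource. The first two count string OTs in the two directions. The third counts inner-product correlations, or bits of capacity spent on a noisy channel. We charge per copy and let the strings be long. The parties are honest-but-curious throughout, and security is statistical.

The main difficulty is that $Q$ must be hidden from both parties. Each party draws a private list of candidates for $Q$, and the other party's OT choice bits point to one entry. They repeat this until the two selected entries agree. A failed attempt reveals nothing about the choice bits, so the same bits serve for all attempts. A hidden rejection step then supplies the dependence that remains given $Q$.

The second part returns to a fixed finite set-up with the number of copies tending to infinity. Here a small error per block is not acceptable, because errors accumulate. We remove the error exactly, using an extra component of negligible tension. This makes the tension bound asymptotically tight for all non-trivial rational targets at once. We do not claim that the bound is tight for every set-up.

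Several ingredients come from earlier work:

- We use soft covering [10], [11], rejection sampling [12], pulse-position signalling [9], and standard ways of using OTs and precomputed products [14], [16].
- Keeping choice bits fixed across long strings is familiar from OT extension [15].
- Local sampling followed by a joint test underlies zero-communication reductions [17].
- Counting calls to a primitive follows [8].

Our channel result is a secure counterpart of the reverse Shannon theorem [13]. For string OT as the target, the rate in [7] already approaches the Shannon capacity of a very noisy binary symmetric channel.

## II. Preliminaries

Targets and set-ups have finite alphabets, and logarithms are to base 2. Distance means total variation distance. All proofs are in the appendix.

### A. The Region of Tension

**Definition II.1** ([1], [2]). The region of tension $\mathfrak T(U;V)$ consists of all $(R_1,R_2,R_3)$ for which some finite $Q$ satisfies
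$$R_1\ge I(V;Q|U),\qquad R_2\ge I(U;Q|V),\qquad R_3\ge I(U;V|Q).$$

In [1] it is called the assisted residual information region. A pair is *non-trivial* if its region excludes the origin.

### B. Secure Sampling

The parties have private randomness and free noiseless communication. Let $A,B$ be their final views, which determine their outputs $U,V$. A protocol is *$\epsilon$-secure* for $P_{UV}$ if there are kernels $S_{A|U}$ and $S_{B|V}$ such that

- the law of $(A,U,V)$ is within $\epsilon$ of $P_{UV}S_{A|U}$, and
- the law of $(B,U,V)$ is within $\epsilon$ of $P_{UV}S_{B|V}$.

It is *perfectly secure* if $\epsilon=0$. Errors add under composition.

The *capacity* of a set-up $(X,Y)$ for a target $(U,V)$ is the supremum of those $\rho$ for which $\lfloor\rho n\rfloor$ copies of the target can be sampled from $n$ copies of the set-up with vanishing error.

### C. Three Resources

- $\mathrm{OT}^{\to}_L$: Alice gets independent uniform strings $S_0,S_1\in\{0,1\}^L$. Bob gets $(c,S_c)$ for an independent uniform bit $c$.
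- $\mathrm{OT}^{\leftarrow}_L$: the same, with the parties exchanged.
- $\mathrm{IP}_L$: Alice gets $(x,\sigma)$ and Bob gets $(y,\tau)$, where $x,y\in\mathbb F_2^L$ and $\sigma,\tau\in\mathbb F_2$ are uniform subject to $\sigma+\tau=\langle x,y\rangle$.

For every $L$, their regions contain $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ respectively. To see this, take $Q=(c,S_c)$ for the OTs and a constant $Q$ for $\mathrm{IP}_L$.

**Definition II.2.** The *cost region* $\mathfrak C(U;V)$ consists of all $(R_1,R_2,R_3)\in\mathbb R_+^3$ with the following property. For every $\delta>0$ and all large $n$, there are an $L$ and a $\delta$-secure protocol for $n$ independent copies of $(U,V)$ that uses at most $n(R_i+\delta)$ copies of the $i$th resource.

### D. Known Results

We use the following facts.

- The region $\mathfrak T$ is convex and closed [2, Thms. 2.3, 2.4]. Regions of independent pairs add [1].
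- Changing a pair by distance $\epsilon$ moves its region by $O(1+\epsilon\log|\mathcal U||\mathcal V|)$ in each coordinate [2, Thm. 2.5].
- The capacity of $(X,Y)$ for $(U,V)$ is at most the *tension bound* [2, Cor. 5.8],
$$\sup\{\rho:\mathfrak T(X;Y)\subseteq\rho\,\mathfrak T(U;V)\}.$$
- The third intercept of $\mathfrak T(U;V)$ is $I(U;V)-C_{\sf GK}(U,V)$, where $C_{\sf GK}$ is Gács–Körner common information [1].
- The least $R_1+R_2$ on the face $R_3=0$ is $C_{\sf Wyner}(U,V)-I(U;V)$, where $C_{\sf Wyner}$ is Wyner's common information [1].

## III. Relationship between Tension and the Cost of Secure Sampling

**Theorem III.1.** *For every finite pair $(U,V)$,*
$$\mathfrak C(U;V)=\mathfrak T(U;V).$$
*For a fixed target, point of the region and rate slack $\delta$, error $1/n$ is attainable with $L$ and the communication polynomial in $n$. A resource with $R_i=0$ need not be used at all.*

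By Theorem III.1 of [1], the cost region is therefore the increasing hull of the Gray–Wyner region under the map
$$(R_{\sf A},R_{\sf B},R_{\sf C})\mapsto\big(R_{\sf A}+R_{\sf C}-H(U),\ R_{\sf B}+R_{\sf C}-H(V),\ R_{\sf A}+R_{\sf B}+R_{\sf C}-H(U,V)\big).$$
So the three redundancies of a Gray–Wyner code are the three amounts of set-up needed for secure sampling.

The third resource can be a physical one. Consider a memoryless channel from Alice to Bob with output laws $\Lambda_x$ and input costs $b(x)$. Assume that $b(0)=0$ and that all other costs are positive. Its capacity per unit cost is [9]
$$\hat C=\sup_{x\ne0}\frac{D(\Lambda_x\|\Lambda_0)}{b(x)}.$$

**Theorem III.2.** *Suppose $0<\hat C<\infty$. In Definition II.2, replace the inner products by any number of channel uses with total expected cost at most $n(R_3+\delta)/\hat C$. The cost region is again $\mathfrak T(U;V)$, and a resource with $R_i=0$ need not be used.*

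We make no claim of polynomial complexity for the channel protocol. Two special cases give common information a cryptographic meaning.

**Corollary III.3.**

1. *With string OTs of unrestricted length in both directions and no other resource, the least number of OTs per sample is $C_{\sf Wyner}(U,V)-I(U;V)$.*
2. *With only a Gaussian channel of noise variance $N_0/2$ and unlimited bandwidth, the least energy per sample is*
$$\big(I(U;V)-C_{\sf GK}(U,V)\big)\,N_0\ln2.$$

In particular, one bit-OT takes the same energy as one reliably transmitted bit.

Theorem III.1 also limits what other monotones can prove. Call a nonnegative function $M$ on pairs an *asymptotic monotone* if it has two properties. It is additive over independent pairs. Also, $M(X_n;Y_n)\ge nM(U;V)-o(n)$ whenever $n$ copies of $(U,V)$ can be sampled from $(X_n,Y_n)$ with vanishing error.

**Corollary III.4.** *Fix $\lambda\in\mathbb R_+^3$. Among the asymptotic monotones that are at most $\lambda_i$ on the $i$th resource for every $L$, the largest is*
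$$\min\{\lambda\cdot R:R\in\mathfrak T(U;V)\}.$$

### A. An Example

Let $U,V$ be uniform bits that differ with probability $p\in(0,1/2)$, and let $h$ be the binary entropy function. The first and third intercepts are $h(p)$ and $1-h(p)$. So a sample costs $h(p)$ OTs from Alice to Bob if these are used alone, or $1-h(p)$ bits of capacity if the channel is used alone.

Now let $Q$ be $V$ flipped with probability $q<1/2$, and write $p*q=p+q-2pq$. This gives the achievable point
$$\big(h(p*q)-h(q),\ 0,\ h(p*q)-h(p)\big).$$
By concavity of $h$, the first coordinate is at most $p\log(1/q)$. Take $q=1/\log(1/p)$ and let $p\to0$. The first coordinate is then $o(h(p))$ and the third is $o(1)$. Thus a vanishing fraction of each separate requirement suffices when the two resources are combined.

## IV. Tightness for Finite Set-ups

In Theorem III.1 the length $L$ grows with the number of samples. The tension bound, however, concerns a set-up that stays fixed. Repeating a block protocol does not bridge this difference, because the block errors accumulate. For ordinary distributed simulation, insisting on exactness can even raise the rate [18].

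We add one component. In the *faulty inner product* $\mathrm F(\eta,M,L)$, the parties get uniform XOR shares of a bit $e$ with $\Pr[e=1]=\eta$. If $e=1$, they also get $M$ copies of $\mathrm{IP}_L$. If $e=0$, they instead get independent uniform strings of the same format. Each party's data is independent of $e$. Hence the mutual information between the parties is at most its value conditioned on $e$, which is at most $1+\eta M$.

For $r\in(0,\infty)^3$, let the set-up $(X_j,Y_j)$ consist of

- $\lfloor jr_i\rfloor$ copies of the $i$th resource with length $L_j$, for $i=1,2,3$, and
- one copy of $\mathrm F(\eta_j,M_j,L_j)$, where $\eta_j=1/\lceil\sqrt j\rceil$ and $M_j=\lceil j^{5/4}\rceil$.

**Theorem IV.1.** *For every $r\in(0,\infty)^3$, the finite lengths $L_j$ can be chosen, independently of the target, so that the following holds. For every non-trivial $(U,V)$ with rational probabilities, both the capacity of $(X_j,Y_j)$ for $(U,V)$ and the tension bound on that capacity equal*
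$$(1+o(1))\,j\rho^*,\qquad\text{where }\rho^*=\max\{\rho:r/\rho\in\mathfrak T(U;V)\}.$$

Hence every boundary point of $\mathfrak T(U;V)$ with positive coordinates that is the first point of the region on its ray is asymptotically the binding constraint for some sequence of set-ups. We leave open whether the faulty component can be dropped, and whether this theorem extends to irrational targets.

## Appendix

We first record two standard subroutines. In both, a party's view consists of its own inputs and choice bits, the values opened to it, and data it could simulate from these. We omit the simulatable data from views.

*Shared evaluation.* Let Alice hold $\xi\in\mathbb F_2^L$ and Bob hold $\zeta\in\mathbb F_2^L$. Using one $\mathrm{IP}_L$, they announce $d=\xi+x$ and $d'=\zeta+y$. Each announcement is uniform from the other party's point of view. The bits $\langle\xi,d'\rangle+\sigma$ and $\langle d,y\rangle+\tau$ are XOR shares of $\langle\xi,\zeta\rangle$, and may be opened to either party.

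Any Boolean function of the parties' data is such an inner product if Bob's data takes at most $L$ values: Alice uses a truth table and Bob uses an indicator vector. For an XOR of several functions, the dimensions add.

*Repeated comparison.* Let $c\in\{0,1\}^{k_1}$ be Bob's choice bits in $k_1$ copies of $\mathrm{OT}^\to_L$. Let $c'\in\{0,1\}^{k_2}$ be Alice's choice bits in $k_2$ copies of $\mathrm{OT}^\leftarrow_L$. Suppose Alice has a table $(W_i)$ and Bob has a table $(W'_i)$, both of $w$-bit strings. They can open $W_c\oplus W'_{c'}$ and nothing else, as follows.

For each index $i\in\{0,1\}^{k_1}$, Alice forms a key by XORing fresh segments of the $k_1$ strings selected by the bits of $i$. Bob knows the key for $i=c$. The other keys are independent and uniform from his point of view. Alice draws a uniform mask $\mu$ and sends every $W_i\oplus\mu$ encrypted under its key. Bob thus obtains $W_c\oplus\mu$. Symmetrically, Alice obtains $W'_{c'}\oplus\mu'$. Each party adds its own mask and announces the result. The two announcements are uniform subject to having XOR $W_c\oplus W'_{c'}$.

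This can be done $T$ times with the same $c,c'$, provided $L\ge Tw2^{\max(k_1,k_2)}$.

### A. A One-Shot Protocol

For a triple $(U,V,Q)$, define
$$\imath_1=\log\frac{P(V|U,Q)}{P(V|U)},\qquad
\imath_2=\log\frac{P(U|V,Q)}{P(U|V)},\qquad
\imath_3=\log\frac{P(U,V|Q)}{P(U|Q)P(V|Q)}.$$

**Lemma A.1.** *Let $k_1,k_2,k_3,\gamma$ be positive integers, and put*
$$\beta=\Pr[\imath_1>k_1-2\gamma]+\Pr[\imath_2>k_2-2\gamma]+\Pr[\imath_3>k_3].$$
*There is an $O(\gamma(\beta+2^{-\gamma}))$-secure protocol for $(U,V)$ that uses $k_1$, $k_2$ and $k_3+2\gamma$ copies of the three resources. Its length $L$ and its communication are polynomial in $|\mathcal V||\mathcal Q|2^{k_1+k_2+k_3+\gamma}$.*

*Proof.* We first make the auxiliary variable uniform. Divide $[0,1)$ into intervals of lengths $P(q)$, and let $Q$ name the interval containing a uniform point. Let $W$ be the first $w=\lceil\log|\mathcal Q|\rceil+\gamma$ bits of that point. Draw $(U,V)$ given $Q$.

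At most $|\mathcal Q|$ values of $W$ fail to determine $Q$. At all other values, the three information densities for $W$ equal those for $Q$. We may therefore use $W$ in place of $Q$, which increases $\beta$ by at most $3\cdot2^{-\gamma}$. Write $N_i=2^{k_i}$.

**Matching stage.** In one trial, Alice draws $U\sim P_U$ and a list of $N_1$ conditionally independent samples $W_i\sim P_{W|U}$. Independently, Bob draws $V\sim P_V$ and $N_2$ samples $W'_i\sim P_{W|V}$. They open
$$D=W_c\oplus W'_{c'}.$$
The trial is *matched* if $D=0$.

They run $2^{w+\gamma}\cdot2\gamma N_3$ trials with the same $c,c'$, and keep the first $2\gamma N_3$ matched ones. A trial is matched with probability $2^{-w}$. By Markov's inequality for the waiting time, there are too few matches with probability at most $2^{-\gamma}$.

**Selection stage.** Let $\alpha(u,v,z)$ be
$$\min\Big\{1,\ \frac{P(u,v|W=z)}{N_3\,P(u|W=z)P(v|W=z)}\Big\},$$
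rounded down to a multiple of $2^{-k_3-\gamma}$. For each kept trial $t$, each party draws a private uniform residue modulo $2^{k_3+\gamma}$. Set $f_t=1$ if the modular sum of the two residues is below $2^{k_3+\gamma}\alpha(U_t,V_t,W_{t,c})$, and set $f_t=0$ otherwise.

Split the kept trials into $2\gamma$ groups of size $N_3$. Using shared evaluation, open the parity of the flags $f_t$ in each group. In the first group of odd parity, binary search with $k_3$ further parities finds a trial $t$ with $f_t=1$. The outputs are $U_t$ and $V_t$. If either stage fails, the parties output fixed symbols.

Bob's input to a flag is $V_t$, $c$ and his residue. So inner products of dimension $N_3|\mathcal V|N_12^{k_3+\gamma}$ suffice, and the resource bounds follow.

**Security against Alice.** We may give her all the flags. Fix $c$ and $c'$. In every trial, $W'_{c'}$ is uniform and independent of Alice's trial data. Hence $D$ is also uniform and independent of that data.

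Condition on a match and on Alice's data, with $U=u$ and $W_c=z$. Then $V$ has law $P(\cdot|W=z)$, so
$$\Pr[f=1,V=v\mid\text{Alice's data, match}]
=P(v|z)\,\alpha(u,v,z)\le\frac{P(v|u,z)}{N_3}.$$
Summed over $v$ and averaged over $(u,z)\sim P_{UW}$, the gap in this inequality is at most
$$\big(\Pr[\imath_3>k_3]+2^{-\gamma}\big)/N_3.$$

Consider the following ideal experiment. The flags are independent Bernoulli$(1/N_3)$ variables, independent of Alice's data, and $V_t\sim P(\cdot|U_t,W_{t,c})$ whenever $f_t=1$. Compare the real and ideal laws of Alice's data, the values $D$, the flags and the flagged $V_t$. Summing the gap over the kept trials bounds their distance by $2\gamma(\Pr[\imath_3>k_3]+2^{-\gamma})$.

In the ideal experiment, a group has odd parity with probability
$$\tfrac12\big(1-(1-2/N_3)^{N_3}\big)>0.43.$$
So selection fails with probability at most $2^{-\gamma}$. The selected index is independent of Alice's trial data, so the selected $U$ and its list have their original law. Moreover, her entire view is independent of $c$. Given her view, Bob's output therefore has law
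$$F(v)=\frac1{N_1}\sum_iP(v|U,W_i).$$

It remains to compare $F$ with $P(\cdot|U)$. Fix $U=u$, and split $P(v|u,z)$ into two parts according to whether it exceeds $N_12^{-2\gamma}P(v|u)$.

- The large part contributes at most $2\Pr[\imath_1>k_1-2\gamma\mid U=u]$ to the expected $\ell_1$ deviation of $F$ from its mean.
- The empirical average of the small part has variance at most $2^{-2\gamma}P(v|u)^2$ at $v$. Summing standard deviations over $v$, it contributes at most $2^{-\gamma}$.

The expected distance between $F$ and $P(\cdot|U)$ is thus at most $\Pr[\imath_1>k_1-2\gamma]+2^{-\gamma-1}$. The conditional law of her ideal view given $U$ is now a simulator with the claimed error.

**Security against Bob.** On a matched trial $W_c=W'_{c'}$, and $\alpha$ treats the two parties symmetrically. The same argument therefore applies with $\imath_2$ in place of $\imath_1$. ∎

*Zero coordinates.* If $I(V;Q|U)=0$, then $I(V;W|U)=0$, and $F=P(\cdot|U)$ even for a list with one entry. We may then take $k_1=0$ and omit the first term of $\beta$. The same holds for $k_2$. If $I(U;V|Q)=0$, we skip selection and use the first matched trial. This is valid because $P(v|z)=P(v|u,z)$ outside a set of $z$ of probability at most $2^{-\gamma}$.

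### B. Proof of Theorem III.1

**Achievability.** Let $R\in\mathfrak T(U;V)$, and choose a $Q$ whose triple $(I_1,I_2,I_3)$ is at most $R$. Apply Lemma A.1 to $\ell$ independent copies of $(U,V,Q)$, with
$$k_i=\lceil\ell(I_i+\delta/2)\rceil,\qquad\gamma=\lceil\delta\ell/8\rceil.\tag{1}$$
Each information density is a sum of bounded independent variables. By Hoeffding's inequality, the error is at most $2^{-c_0\ell}$ for some $c_0>0$ and all large $\ell$. The protocol uses at most $\ell(I_i+3\delta/4)+3$ copies of resource $i$. Its length and communication are $2^{O(\ell)}$.

Take $\ell=\lceil(2/c_0)\log n\rceil$ and run $\lceil n/\ell\rceil$ independent blocks. For large $n$ this gives error at most $1/n$, the required counts, and polynomial length and communication. Zero coordinates are handled by the remark above.

**Converse.** We follow the monotonicity argument of [1], and allow channel uses so that it also covers Theorem III.2. Suppose a protocol uses $n_1$ and $n_2$ OTs. Let $n_3$ be its number of inner products plus $\hat C$ times its expected channel cost.

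Let $Q$ contain the choice bit and chosen string of every OT, together with all noiseless messages sent so far. We track the triple
$$\big(I(B;Q|A),\ I(A;Q|B),\ I(A;B|Q)\big).$$
Initially the views contain the set-up and the private randomness, and the triple is at most the three resource counts.

When Alice sends a function of $A$, append it to $B$ and to $Q$. The first coordinate is unchanged, and by the chain rule the other two do not increase. Messages from Bob are symmetric.

Now let Alice use the channel with input $X$, and let $Y$ be the output. Then $Y$ depends on $(A,B,Q)$ only through $X$, which is a function of $A$. Hence
$$I(B,Y;Q|A)=I(B;Q|A),$$
$$I(A;Q|B,Y)\le I(A,Y;Q|B)=I(A;Q|B).$$
The third coordinate grows by
$$I(A;Y|B,Q)\le\mathbb E\,D(\Lambda_X\|\Lambda_0)\le\hat C\,\mathbb E\,b(X).$$
So the final triple is at most $(n_1,n_2,n_3)$.

Let $\tilde U,\tilde V$ be the outputs of a $\delta$-secure protocol for $n$ copies. Continuity of conditional entropy gives $I(\tilde V;A|\tilde U)=O(\delta n+1)$. Therefore
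$$I(\tilde V;Q|\tilde U)\le I(\tilde V;A|\tilde U)+I(B;Q|A)\le n_1+O(\delta n+1).$$
The second coordinate is symmetric, and $I(\tilde U;\tilde V|Q)\le n_3$ by data processing. Continuity and additivity of the region now give
$$(n_1,n_2,n_3)+O(\delta n+1)\,(1,1,1)\in n\,\mathfrak T(U;V).$$
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. Since the region is closed, $R\in\mathfrak T(U;V)$. ∎

### C. Proof of Theorem III.2

The converse was proved above. For achievability, it suffices to sample $k$ copies of $\mathrm{IP}_L$ with vanishing error at a cost arbitrarily close to $k/\hat C$ in ratio, as $k\to\infty$ with $L$ arbitrary.

Write $(X,Y)$ for these $k$ copies. Here $X$ is uniform on its alphabet $\mathcal X$. Given $Y$, it is uniform on a set $N(Y)$ of size exactly $2^{-k}|\mathcal X|$.

Choose a channel input $x$ that nearly attains $\hat C$, and put
$$d=\big\lceil(1+\delta)k/D(\Lambda_x\|\Lambda_0)\big\rceil.$$
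Let $\lambda$ be the likelihood ratio of $\Lambda_x^{\otimes d}$ to $\Lambda_0^{\otimes d}$. Under $\Lambda_0^{\otimes d}$, the test $\lambda>2^k$ fires with probability at most $2^{-k}$. Add random firings to make this probability exactly $2^{-k}$. Under $\Lambda_x^{\otimes d}$, the test fails to fire with some probability $\epsilon_k$, and $\epsilon_k\to0$ by the law of large numbers.

The protocol uses $m$ slots, each of $d$ channel uses.

1. Alice picks a uniform slot $J$. She sends $x$ throughout that slot and $0$ elsewhere, at total cost $d\,b(x)$.
2. Bob draws his output $Y$ and applies the test to the observation $Z_i$ in each slot $i$.
3. For each slot, Bob announces a label $X_i$. It is uniform on $N(Y)$ if the test fired, and uniform on the complement otherwise.
4. Alice outputs $X_J$.

The labels outside slot $J$ are independent, uniform on $\mathcal X$, and independent of $(X_J,Y)$. Given $Y$, the law of $X_J$ is within $\epsilon_k$ of uniform on $N(Y)$. This proves correctness and security against Alice.

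Given Bob's view, Alice's output equals $x'$ with probability
$$\frac{\sum_i\lambda(Z_i)\mathbf 1[X_i=x']}{\sum_i\lambda(Z_i)}.$$
Divide the numerator and denominator by $m$, and let $m\to\infty$ with $k$ and $L$ fixed. The contribution of slot $J$ vanishes. Given $Y$, the other slots are i.i.d., and $\lambda$ has mean 1 on them. By the law of large numbers, the ratio converges to the probability of label $x'$ in a slot that carries the signal. That label distribution is within $\epsilon_k$ of uniform on $N(Y)$. A sufficiently large $m$ therefore gives vanishing error against Bob as well. ∎

### D. Proofs of the Corollaries

Corollary III.3 follows from Theorems III.1 and III.2 and the last two facts in Section II-D. For the Gaussian channel with $b(x)=x^2$, we have $\hat C=1/(N_0\ln2)$.

For Corollary III.4, apply $M$ to the protocols of Theorem III.1. This gives $M(U;V)\le\lambda\cdot R$ for every $R\in\mathfrak T(U;V)$. The stated minimum is additive because regions add, and it has the required bounds on the three resources. It is an asymptotic monotone by the converse in Appendix B, started from an optimal $Q$ for the set-up. ∎

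### E. Removing the Error

Suppose the parties hold $(A,B)\sim p$ on a finite set. A dealer sends both of them a message $T\sim\kappa(\cdot|A,B)$ from a finite set $\mathcal T$. They output $U=u(A,T)$ and $V=v(B,T)$. Let $P$ be the target law, and assume:

1. the law of $(A,B,U,V)$ is within $\epsilon$ of $p\times P$;
2. the law of $(A,T,V)$ is within $\epsilon$ of the law obtained by keeping $(A,T)$ and redrawing $V$ from $P(\cdot|U)$;
3. the symmetric statement holds for $(B,T,U)$.

Enlarge Alice's message set to $\mathcal T\sqcup\mathcal U$, where a message from $\mathcal U$ is itself her output. Do the same for Bob.

A *corrected dealer* acts as follows. With probability $1-\eta$, it sends a common message drawn from a sub-probability kernel $\kappa_0\le\kappa$. With probability $\eta$, it sends separate messages drawn from an arbitrary sub-probability kernel $\kappa_1$. In either case the missing mass is a failure reported to both parties. The parties are not told which case occurred.

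**Lemma A.2.** *There is an absolute constant $C$ with the following property. If $0<\eta\le1/2$ and $\epsilon\le\exp(-C\eta^{-1}\log^2(1/\eta))$, then some corrected dealer succeeds with probability at least $(1-\eta)^2$ and, given success, is perfectly secure for $P$. If $p,\kappa,P$ and $\eta$ are rational, so are $\kappa_0$ and $\kappa_1$.*

*Proof.* Put $m=p\kappa$. We denote the marginals of a measure by the same letter as the measure.

**Step 1: trimming.** For $t\in\mathcal T$ and $u=u(a,t)$, put
$$s_A(t|a)=m(t|a)\min\{1,P(u)/m(u|a)\}.$$
Give each extra message $u$ the weight that makes
$$\sum_{t:\,u(a,t)=u}s_A(t|a)=P(u).\tag{2}$$
By assumptions 1 and 2, the law $p(a)s_A(t|a)P(v|u(a,t))$ is within $2\epsilon$ of $m(a,t,v)$. Define $s_B$ symmetrically.

We want a measure $m'\le m$ satisfying
$$m'(a,b,u,v)\le p(a,b)P(u,v),\tag{3}$$
$$m'(a,t,v)\le p(a)s_A(t|a)P(v|u(a,t)),\tag{4}$$
and Bob's analogue of (4). For each of these three inequalities, form the ratio of its right side to the corresponding marginal of $m$. Multiply $m(a,b,t)$ by the minimum of 1 and the three ratios. The result $m'$ satisfies all three inequalities and has mass at least $1-5\epsilon$.

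**Step 2: slowly varying weights.** Trimming may remove most of the mass at a few pairs $(a,b)$. We lower the weight of these pairs gradually.

Put $\theta=\eta/3$, and define sets of pairs in the support of $p$ by
$$S_0=\{(a,b):m'(a,b)<(1-\theta)p(a,b)\},$$
$$S_{k+1}=S_k\cup\{(a,b):p(S_k|a)>\theta\ \text{ or }\ p(S_k|b)>\theta\}.$$
Markov's inequality gives $p(S_k)\le(3/\theta)^k\,5\epsilon/\theta$. Let $K$ be the least integer with $(1-\theta)^K\le\eta$. For a suitable $C$, the hypothesis on $\epsilon$ gives $p(S_K)\le\eta$.

Let $k(a,b)$ be the least $k<K$ with $(a,b)\in S_k$, or $K$ if there is no such $k$. Set
$$\phi(a,b)=(1-\theta)^{K-k(a,b)}.$$
Then $\phi\le\eta$ on $S_0$, and $\mathbb E\phi\ge1-\eta$. We claim that
$$\mathbb E[\phi\mid A=a]\ge(1-\theta)^2\phi(a,b).\tag{5}$$

If $k(a,b)\le1$, then $\phi\ge(1-\theta)\phi(a,b)$ everywhere, which gives (5). If $k=k(a,b)\ge2$, then $(a,b)\notin S_{k-1}$, so $p(S_{k-2}|a)\le\theta$. Outside $S_{k-2}$ we have $\phi\ge(1-\theta)\phi(a,b)$, which again gives (5). The same bound holds given $B=b$.

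**Step 3: filling the deficits.** Put $q_0=(1-\theta)^2\phi\,m'$ and
$$\Delta(a,b,u,v)=\phi(a,b)p(a,b)P(u,v)-q_0(a,b,u,v).$$
This is nonnegative by (3). Its total mass at each pair satisfies
$$\Delta(a,b)\le\eta\,p(a,b).\tag{6}$$
On $S_0$ this holds because $\phi\le\eta$. Elsewhere it holds because $1-(1-\theta)^3\le\eta$.

Define Alice's deficit by
$$\Delta_A(a,t,v)=p(a)\,\mathbb E[\phi|a]\,s_A(t|a)P(v|u(a,t))-q_0(a,t,v).$$
It is nonnegative by (4) and (5). By (2), its sum over the messages $t$ with $u(a,t)=u$ equals $\Delta(a,u,v)$. Define $\Delta_B$ symmetrically.

Now build a measure $q_1$. Start from $(a,b,u,v)$ with weight $\Delta(a,b,u,v)$. Among the messages that give Alice output $u$, choose $t_A$ with probability $\Delta_A(a,t_A,v)/\Delta(a,u,v)$. Choose $t_B$ independently in the symmetric way.

Let $q=q_0+q_1$, where $t_A=t_B=t$ under $q_0$. Then
$$q(u,v)=\mathbb E\phi\cdot P(u,v),$$
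$$q(a,t_A,v)=p(a)\,\mathbb E[\phi|a]\,s_A(t_A|a)\,P(v|u(a,t_A)),$$
and the symmetric identity holds for Bob. So the normalization of $q$ is perfectly secure for $P$.

Finally, take $\kappa_0=q_0/p$ and $\kappa_1=(1-\eta)q_1/(\eta p)$. Clearly $\kappa_0\le\kappa$, and (6) shows that $\kappa_1$ has mass at most 1. The successful executions have measure $(1-\eta)q$, whose mass is at least $(1-\eta)^2$. Every step preserves rationality. ∎

### F. Proof of Theorem IV.1

We have $0<\rho^*<\infty$, because $r$ is positive and the closed region $\mathfrak T(U;V)$ excludes the origin.

**Upper bound.** By additivity, $\mathfrak T(X_j;Y_j)$ contains $jr+(0,0,1+\eta_jM_j)$. Since $\eta_jM_j=o(j)$, it contains $(1+o(1))jr$. So the tension bound, and with it the capacity, is at most $(1+o(1))j\rho^*$.

**Lower bound.** Fix a rational $\rho\in(0,\rho^*)$. By continuity, some rational kernel $P_{Q|UV}$ has its triple strictly below $r/\rho$ in every coordinate. Take $\ell=\lfloor\rho j\rfloor$, and choose the parameters (1) with a small rational $\delta$. The protocol of Lemma A.1 for $\ell$ copies then has rational probabilities and error $2^{-\Omega(j)}$. For large $j$, it leaves at least one copy of each of the three resources in $(X_j,Y_j)$ unused.

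*Applying Lemma A.2.* Let $N$ be the least power of two that is at least $(4|\mathcal U||\mathcal V|)^\ell$. Run the matching stage $N$ times with the same $c,c'$, and let the parties draw the residues for every run. Let $A,B$ be the resulting views.

The selection stage of run $i$ would return an index or a failure. Call this result $z_i$. It is a function of $(A,B)$, and can be written in at most $k_3+2\gamma$ bits. Let the dealer's message be $T=(i,z_i)$ for a uniform $i$, and let the outputs be those of run $i$.

Given $c,c'$, the runs are i.i.d. Their output law does not depend on $c,c'$, because list entries are exchangeable. Their empirical output distribution has expected distance at most $\sqrt{(|\mathcal U||\mathcal V|)^\ell/N}\le2^{-\ell}$ from that law. This gives assumption 1 with $\epsilon=2^{-\Omega(j)}$.

Given $c'$, Alice's view of the other runs is independent of $c$ and of run $i$, because each opened $D$ is uniform and independent of her trial data. Assumption 2 therefore follows from Lemma A.1, again with $\epsilon=2^{-\Omega(j)}$. Assumption 3 is symmetric. Since $\eta_j^{-1}\log^2(1/\eta_j)=o(j)$, Lemma A.2 applies for large $j$.

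*Implementing the corrected dealer.* The dealer uses finitely many rational probabilities. It can therefore be driven by hidden uniform residues, each the sum of one private residue from each party. The parties proceed as follows.

1. They draw private XOR shares of a uniform $i$. With at most $k_3+2\gamma+1$ inner products, they compute shares of $z_i$ and of a success bit with probability $\kappa_0(T|A,B)/\kappa(T|A,B)$. This gives shares of a string $y_0$ that encodes both parties' messages in the common branch.
2. With the faulty inner products, they compute shares of a string $y_1$. When $e=1$, it encodes the two messages drawn from $\kappa_1$, in the same format. The messages have $O(\ell)$ bits, so $M_j$ copies suffice for large $j$. For either value of $e$, the announcements in shared evaluation are uniform from the other party's point of view.
3. They compute shares of $y_0\oplus e\,(y_0\oplus y_1)$. Each of the two cross terms multiplies one party's bit by the other party's string, and uses one string OT.
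4. They open Alice's part only to Alice, and Bob's part only to Bob.

Apart from simulatable data, each party sees only the corrected dealer's message. So one copy of $(X_j,Y_j)$ yields $\ell$ perfectly secure target samples with probability at least $(1-\eta_j)^2$. Otherwise both parties know that it failed.

Apply this to many independent copies and discard the failures. By the law of large numbers, the capacity is at least $(1-\eta_j)^2\lfloor\rho j\rfloor$.

*Choosing the lengths.* For each $j$, the construction needs a finite length that depends on the target, $P_{Q|UV}$, $\rho$ and $\delta$. All of these are rational, so their possible values can be enumerated. Let $L_j$ exceed the lengths needed at index $j$ by the first $j$ choices. This one sequence serves every choice for all large $j$. Letting $\rho\uparrow\rho^*$ completes the proof. ∎
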